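# AGGREGATION-FOREST PRECONDITIONERS: $n+k$ EDGES OF UNRESTRICTED PATTERN GIVE CONDITION NUMBER $O(n/k)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a constant factor, how well a real symmetric diagonally-dominant matrix with nonnegative diagonal can be preconditioned, in the worst case, by a matrix whose graph is nearly a tree. For every such $n$-by-$n$ matrix $A$ and every $0\le k<n$, we construct a diagonally-dominant $M$ whose graph has at most $n+k$ edges and for which the condition number of the pencil $(A,M)$ is $O(n/(k+1))$. The graph of $M$ is in general not a subgraph of the graph of $A$.

With $n+O(t^2)$ edges this gives $O(n/t^2)$, for any signs and any number of nonzeros per row. Augmented maximum-weight-basis preconditioners guarantee $O(n^2/t^2)$ for bounded degrees. Later constructions, which are also subgraphs, come within logarithmic factors of our bound. We show that no symmetric preconditioner with $n+k$ edges does better in the worst case, except by a constant factor.

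For irreducible $A$, a randomized algorithm builds $M$ in a nearly linear number of arithmetic operations. The constants in the analysis are very large, and we make no claim about practical performance.

## 1. Introduction

This paper studies the tradeoff between the sparsity of a preconditioner and the condition number that it achieves. The matrices $A$ that we consider are real, symmetric and diagonally dominant, with nonnegative diagonal entries; we call them SDD matrices. We write $n$ for the dimension of $A$ and $m$ for the number of edges in its graph $G_A$. A preconditioner whose graph is a tree plus $k$ edges is cheap to factor when $k$ is small, and we ask how small its condition number can be made.

The question goes back to Vaidya [18]. Boman, Chen, Hendrickson and Toledo [2] analyzed his preconditioners for matrices with offdiagonals of both signs. They proved that a maximum-weight basis, which has at most $n$ edges, gives condition number at most $4mn$ [2, Theorem 6.2]. They also proved that adding $O(t^2)$ edges gives $O(d^3n^2/t^2)$, where $d$ is the maximum degree [2, Theorem 8.4].

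Later work concentrated on graph Laplacians, for which such preconditioners are called *ultrasparsifiers*. With $n-1+k$ edges, Spielman and Teng [16] obtained condition number $(n/k)\log^{O(1)}n$. Up to iterated logarithms, Koutis, Miller and Peng [11] obtained $(n/k)\log^2n$, and Kolla, Makarychev, Saberi and Teng [10] obtained $(n/k)\log n$. Using Hajiaghayi's recent spanning trees of logarithmic stretch [7] in the argument of [10] removes the iterated logarithms. Jambulapati and Sidford [9] obtained $O(n^2/k^2)$ and $(n/k)^{1+o(1)}\log^{o(1)}n$. Jambulapati, Reis and Tian [8] achieved the last bound, and that of [10], in nearly linear time. The sparsifiers of Batson, Spielman and Srivastava [1] give a constant condition number when $k$ is proportional to $n$. None of these bounds is $O(n/k)$ when $k=o(n)$.

We prove the bound $O(n/(k+1))$ for all SDD matrices and all $0\le k<n$ (Theorem 7.1). We give a nearly-linear-time construction for irreducible matrices (Theorem 8.1), and a matching lower bound (Theorem 9.1). In the terms of [2], the bound $4mn$ becomes $O(n)$, and the bound $O(d^3n^2/t^2)$ becomes $O(n/t^2)$.

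One difference from the earlier work is important. The preconditioners cited above are subgraphs of $G_A$, possibly reweighted. Ours has the same vertices as $G_A$, but it may join two vertices that are not adjacent in $G_A$. This does not matter to the factorization, which sees only $G_M$, or to the conjugate-gradients method, which only applies $A$ and the factor of $M$. It does mean that we claim no new bound for preconditioners that must be subgraphs. Kolla et al. describe their bound as nearly optimal, but they define ultrasparsifiers to be subgraphs, so there is no conflict. We know of no earlier bound that improves on the subgraph bounds by allowing an arbitrary pattern.

The construction repeatedly attaches a vertex to a random neighbor in a Schur complement of $A$, and moves the edges of the vertex to that neighbor. We measure the moved edges by their total stretch with respect to effective resistance. A single move can increase this quantity. We show that it does not increase in expectation if each vertex moves at a rate inversely proportional to the load that it carries. The stretch therefore stays $O(n)$ while the number of vertices falls from $n$ to about $k$. This conservation law is the main new ingredient, and it is the reason that no logarithm appears.

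Several other ingredients are borrowed. The use of a trace as total stretch comes from Spielman and Woo [17], and the sum rule that we need is Foster's theorem [5]. Choosing a parent by one step of a random walk is familiar from Wilson's algorithm [20]. Fahrbach et al. [4] contract vertices into random neighbors, with a reweighting, to preserve a Schur complement in expectation. Sparsified Schur complements underlie the solvers of [12, 13]. The telescoping estimate in Section 6 is of the kind used for hierarchical bases [21], and we handle signs with Gremban's double cover [6].

Section 2 fixes notation and quotes two results, which Section 3 extends to signed graphs. Section 4 computes the effect of moving one vertex, and Section 5 moves many vertices at once. Section 6 constructs and analyzes the preconditioner for nonsingular matrices. Section 7 treats singular matrices and row sums, and states the main theorem. Section 8 bounds the work, Section 9 proves the lower bound, and Section 10 concludes.

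## 2. Background

This section collects definitions and the results that we use without proof.

Let $V=\{1,\dots,n\}$. For a symmetric matrix $X$ we write $X[x]=x^TXx$, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. The graph $G_X$ has an edge $\{i,j\}$ whenever $i\ne j$ and $X_{ij}\neq0$. The matrix is *irreducible* if $G_X$ is connected. A *Laplacian* is an SDD matrix with nonpositive offdiagonals and zero row sums.

**Definition 2.1.** The *condition number* $\kappa(A,M)$ is the smallest $\kappa$ such that $\alpha M\preceq A\preceq\kappa\alpha M$ for some $\alpha>0$.

We use one name for the edge vectors and vertex vectors of [2].

**Definition 2.2.** A *link* is a vector $\pm e_i$ or $\pm e_i\pm e_j$ with $i\neq j$. Its *ends* are the one or two indices at which it is nonzero. We write $v\in a$ if $v$ is an end of $a$. A *representation* of $X$ is a list of links $a$ with weights $w_a>0$ such that $X=\sum_aw_aaa^T$.

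A matrix has a representation if and only if it is SDD. The *standard* representation of $A$ has one link for each edge and one for each strictly dominant row. If $X$ has a representation with $N$ links, then $G_X$ has at most $N$ edges. Every representation satisfies

$$X_{vv}=\sum_{a\ni v}w_a,\qquad Xe_v=\sum_{a\ni v}w_a\,a(v)\,a,\qquad X[x]\le2\sum_vX_{vv}x_v^2. \tag{2.1}$$

We say that $X$ is *definite on* $W\subseteq V$ if it vanishes outside its $W\times W$ block and this block is positive definite. In that case $X^{-1}$ denotes the inverse of the block, padded with zeros.

**Definition 2.3.** The *Schur complement* of a positive semidefinite $A$ onto $W$ is the $n$-by-$n$ matrix defined by
$$\operatorname{Sc}(A,W)[x]=\min\{A[z]:z_v=x_v\text{ for all }v\in W\}.$$

The following facts are standard. We have $\operatorname{Sc}(A,W)\preceq A$. A minimizer $z$ satisfies $A[x]=A[z]+A[x-z]$. A Schur complement of a Laplacian is a Laplacian. If $A$ is positive definite, then $\operatorname{Sc}(A,W)$ is definite on $W$, and

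$$b^T\operatorname{Sc}(A,W)^{-1}b=b^TA^{-1}b\qquad\text{for every $b$ supported in }W. \tag{2.2}$$

**Theorem 2.4.** *Let $L$ be a Laplacian with $n$ vertices and $m$ edges, and let $0<\varepsilon<1$. There is a Laplacian $H$ with $O(n/\varepsilon^2)$ edges such that $(1-\varepsilon)L\preceq H\preceq(1+\varepsilon)L$. It can be found deterministically in time polynomial in $n$ and $1/\varepsilon$ [1]. It can also be found in time $(m+n)(\varepsilon^{-1}\log n)^{O(1)}$, with failure probability $O(1/n)$.*

The nearly-linear-time result originates with Lee and Sun [14]. For this form of it, see [8, Theorem 1] or [19, Theorem 1].

**Theorem 2.5** ([3, Theorem 2.2]). *Let $L$ be an irreducible Laplacian with $n$ vertices and $m$ edges. Let $W$ be a set of vertices, $0<\varepsilon\le1/2$ and $0<\zeta<1$. In time $(m+n)(\varepsilon^{-1}\log(n/\zeta))^{O(1)}$ one can compute a Laplacian $H$ supported on $W$ such that, with probability at least $1-\zeta$,*
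$$e^{-\varepsilon}\operatorname{Sc}(L,W)\preceq H\preceq e^{\varepsilon}\operatorname{Sc}(L,W).$$

## 3. Sparse Schur Complements

We need these two theorems for matrices with offdiagonals of both signs.

**Lemma 3.1.** *There are absolute constants $c_0\ge4$ and $c>0$ with the following property. Let $A$ be a positive-definite SDD matrix, let $W\subseteq V$ be nonempty, and let $0<\varepsilon\le1$. There is a matrix $S$, represented by at most $c_0|W|/\varepsilon^2$ links with ends in $W$, such that*
$$S\preceq\operatorname{Sc}(A,W)\preceq(1+\varepsilon)S.$$
*If $A$ has no positive offdiagonals, then no link has the form $\pm(e_i+e_j)$. Such an $S$ can be computed in time $(m+n)(\varepsilon^{-1}\log n)^{O(1)}$ with failure probability $O(n^{-c})$.*

*Proof.* We define a Laplacian $L$ on the vertices $0,\pm1,\dots,\pm n$ from the standard representation of $A$. A link $e_i-\sigma e_j$ of weight $w$, where $\sigma=\pm1$, gives the edges $\{i,\sigma j\}$ and $\{-i,-\sigma j\}$. A link $e_i$ of weight $w$ gives the edges $\{i,0\}$ and $\{-i,0\}$. Each of these edges has weight $w/2$. For $x\in\mathbb R^n$ define $\hat x(0)=0$ and $\hat x(\pm i)=\pm x_i$. Then $L[\hat x]=A[x]$.

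Let $\hat W=\{0\}\cup W\cup(-W)$, and suppose that $z$ agrees with $\hat x$ on $\hat W$. The vector $z^*(u)=-z(-u)$ also agrees with $\hat x$ on $\hat W$, and $L[z^*]=L[z]$. The average of $z$ and $z^*$ has the form $\hat y$, and $L[\hat y]\le L[z]$ by convexity. Hence
$$\operatorname{Sc}(L,\hat W)[\hat x]=\operatorname{Sc}(A,W)[x].$$

We apply Theorem 2.4 to $\operatorname{Sc}(L,\hat W)$ with accuracy $\varepsilon/10$ and rescale. This gives a Laplacian $H$ on $\hat W$ with $O(|W|/\varepsilon^2)$ edges and $H\preceq\operatorname{Sc}(L,\hat W)\preceq(1+\varepsilon)H$. Define $S[x]=H[\hat x]$. Each edge of $H$ contributes a positive multiple of $(a^Tx)^2$ for a link $a$ with ends in $W$, so $S$ is as required. If $A$ has no positive offdiagonals, we use instead the single copy of the graph on $0,1,\dots,n$, with full weights. Its edges yield only links $e_i-e_j$ and $e_i$.

To compute $S$, we first apply Theorem 2.5, with accuracy $\varepsilon/10$ and $\zeta=n^{-2}$, to each component of $G_L$ that meets $\hat W$. We then sparsify the sum of the results. We use the deterministic algorithm of Theorem 2.4 if $|W|\le n^c$, where $c$ is small enough that this costs $n\varepsilon^{-O(1)}$. Otherwise we use the randomized one. □

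## 4. Moving a Vertex to a Random Neighbor

In Sections 4 to 6, $A$ is a positive-definite SDD matrix. The construction maintains a set $W$ of surviving vertices and a matrix $Q=\sum_bq_bbb^T$ that is definite on $W$. The links $b$ are the links of $A$, with their ends moved to surviving vertices. Initially $W=V$ and $Q=A$.

**Definition 4.1.** The *stretch* of $Q$ is $\Phi(Q)=\operatorname{tr}(A^{-1}Q)=\sum_bq_b\,b^TA^{-1}b$.

The initial stretch is $n$. Let $t=|W|\ge1$, and let $S=\sum_aw_aaa^T$ be given by Lemma 3.1 with accuracy $\varepsilon$. For $b$ supported in $W$ let $R(b)=b^TS^{-1}b$, and let $\Psi=\sum_bq_bR(b)$. By (2.2),

$$b^TA^{-1}b\le R(b)\le(1+\varepsilon)\,b^TA^{-1}b,\qquad\text{so}\qquad\Psi\le(1+\varepsilon)\Phi(Q). \tag{4.1}$$

For $v\in W$ define
$$y_v=\frac{Q_{vv}}{S_{vv}},\qquad d_v=\sum_{a\ni v}w_aR(a),$$
where $a$ ranges over the links of $S$. We call $y_v$ the *load* of $v$. The loads are positive, and we denote their average by $\bar y$. The algorithm computes the loads; $R$, $\Psi$ and $d_v$ appear only in the analysis.

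**Lemma 4.2.** *We have $\sum_vd_v\le2t$ and $t\bar y\le2\Psi$.*

*Proof.* Every link has at most two ends, so $\sum_vd_v\le2\operatorname{tr}(S^{-1}S)=2t$. If $v\in b$, then $1=(b^Te_v)^2\le R(b)S_{vv}$ by the Cauchy–Schwarz inequality. Therefore
$$\sum_vy_v=\sum_bq_b\sum_{v\in b}\frac1{S_{vv}}\le2\Psi.\qquad\square$$

For $v\in W$, let $a_v$ be a random link of $S$ at $v$, where $a$ is drawn with probability $w_a/S_{vv}$. We choose its sign so that $a_v(v)=1$. Replacing $b$ by $b-b(v)a_v$ moves the end of $b$ at $v$ to the other end of $a_v$, with the appropriate sign. If $a_v=e_v$, it deletes that end. For $v\in b$ let
$$\Delta(b,v)=R\bigl(b-b(v)a_v\bigr)-R(b).$$

**Lemma 4.3.** *We have $\mathbb E\,R(a_v)=d_v/S_{vv}$. For every link $b$ with ends in $W$ and every $v\in b$,*
$$\mathbb E\,\Delta(b,v)=\frac{d_v-2}{S_{vv}}.$$

*Proof.* The first claim restates the definition of $d_v$. By (2.1), $\mathbb E\,a_v=Se_v/S_{vv}$, so $\mathbb E\,b^TS^{-1}a_v=b(v)/S_{vv}$. The second claim follows from $\Delta(b,v)=R(a_v)-2b(v)\,b^TS^{-1}a_v$ and $b(v)^2=1$. □

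Moving all the links of $Q$ at $v$ therefore changes $\Psi$ by $y_v(d_v-2)$ in expectation. If $v$ is chosen with probability proportional to $1/y_v$, the expected change is proportional to $\sum_v(d_v-2)$, which is not positive. The next section uses this cancellation for many vertices at once.

A small example shows what size of load to expect. Let $A=\operatorname{tridiag}(-1,2,-1)$ with $n+1=(t+1)\ell$, and let $W=\{\ell,2\ell,\dots,t\ell\}$. Move every vertex to a nearest multiple of $\ell$, where moving to $0$ or to $n+1$ means deletion. Then $Q=\operatorname{tridiag}(-1,2,-1)$ on $W$, and $\operatorname{Sc}(A,W)=Q/\ell$. With the exact Schur complement, every load is $\ell\approx n/t$, and the stretch is $t\ell\approx n$.

## 5. An Aggregation Round

A round takes $W$, $Q$ and a parameter $0<\delta\le1/8$. It removes about $\delta^3t/2$ vertices, and it increases the expected stretch by a factor of only $1+O(\delta^4)$. Let
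$$\varepsilon=\delta^4,\qquad D=2c_0\delta^{-9},\qquad\gamma=\delta^2/D.$$

**Algorithm 1** (one round).

1. Obtain $S$ from Lemma 3.1 with accuracy $\varepsilon$, and compute the loads.
2. Let $U$ be the set of $v\in W$ such that $y_v\le\bar y/\delta$ and $v$ is an end of at most $D$ links of $S$.
3. Set $\pi_v=\theta/(y_v+\delta\bar y)$ for $v\in U$ and $\pi_v=0$ otherwise, where $\theta$ is chosen so that $\sum_v\pi_v=\delta^3t/2$.
4. Mark each $v\in W$ with probability $\pi_v$, and draw $a_v$ as in Section 4. All these choices are independent. Let $J$ be the set of marked vertices.
5. Let $I$ be the set of $v\in J$ such that $w_{a_v}\ge\gamma S_{vv}$ and the other end of $a_v$, if it has one, is not marked.
6. For each link $b$ of $Q$ let $b'=b-\sum_{v\in I}b(v)a_v$. Return
$$W'=W\setminus I,\qquad Q'=\sum_bq_bb'b'^T,\qquad F=2\sum_{v\in I}Q_{vv}a_va_v^T,\qquad\beta=(4c_0\delta^{-12}\bar y)^{1/2}.$$

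The first lemma shows that step 3 defines probabilities and that the round makes progress.

**Lemma 5.1.** *We have $|U|\ge(1-2\delta)t$, $\theta\le\delta^3\bar y$, and $\pi_v\le\delta^2$. Moreover, $\Pr[v\in J\setminus I]\le2\delta^2\pi_v$ and $\mathbb E|I|\ge\delta^3t/3$.*

*Proof.* At most $\delta t$ loads exceed $\bar y/\delta$. The links of $S$ have at most $2c_0t\delta^{-8}$ ends in total, so at most $\delta t$ vertices lie on more than $D$ links. Thus $|U|\ge(1-2\delta)t\ge3t/4$. By the Cauchy–Schwarz inequality,
$$\sum_{v\in U}\frac1{y_v+\delta\bar y}\ge\frac{|U|^2}{(1+\delta)t\bar y}\ge\frac t{2\bar y}.$$
Hence $\theta\le\delta^3\bar y$ and $\pi_v\le\theta/(\delta\bar y)\le\delta^2$.

Suppose that $v$ is marked, so that $v\in U$. It draws a link of weight less than $\gamma S_{vv}$ with probability at most $\gamma D=\delta^2$. The other end of its link is marked with probability at most $\delta^2$. This proves the bound on $\Pr[v\in J\setminus I]$. Consequently $\mathbb E|I|\ge(1-2\delta^2)\delta^3t/2\ge\delta^3t/3$. □

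The next lemma holds for every outcome of the random choices.

**Lemma 5.2.** *The output of a round has the following properties.*

(a) *$Q'$ is definite on $W'$, or zero if $W'$ is empty. It has a representation no longer than that of $Q$.*

(b) *$Q[x]^{1/2}\le Q'[x]^{1/2}+F[x]^{1/2}$ for all $x$.*

(c) *$F\preceq\beta^2A$, and $\beta^2\le12c_0\delta^{-12}\,\Phi(Q)/t$.*

*Proof.* For $v\in I$, the vector $e_v-a_v$ is either zero or $\pm e_u$ with $u\in W'$. Hence every $b'$ is zero or a multiple of a link with ends in $W'$.

Given $x$, let $\xi=\sum_{v\in I}(a_v^Tx)e_v$. Then $b'^Tx=b^T(x-\xi)$, so $Q'[x]=Q[x-\xi]$. Since $x-\xi$ agrees with $x$ on $W'$, and $Q$ is definite on $W$, part (a) follows. By (2.1), $Q[\xi]\le F[x]$. Part (b) is now the triangle inequality for the seminorm $Q[\cdot]^{1/2}$.

For $v\in I$ we have
$$Q_{vv}=y_vS_{vv}\le\frac{\bar y}{\delta\gamma}\,w_{a_v}=2c_0\delta^{-12}\bar y\,w_{a_v}.$$
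Different vertices of $I$ draw different entries of the list that represents $S$, because $a_v$ has only one end in $I$. Therefore $F\preceq\beta^2S\preceq\beta^2A$. Finally, Lemma 4.2 and (4.1) give $\bar y\le3\Phi(Q)/t$. □

We now come to the central estimate.

**Lemma 5.3.** $\mathbb E\,\Phi(Q')\le(1+17\delta^4)\,\Phi(Q)$.

*Proof.* Fix a link $b$ of $Q$. Expanding the square gives
$$R(b')=R(b)+\sum_{v\in b,\ v\in I}\Delta(b,v)+\chi_b .$$
Here $\chi_b=2b(i)b(j)\,a_i^TS^{-1}a_j$ if $b$ has two ends $i,j$ and both are in $I$, and $\chi_b=0$ otherwise. We have $\Delta(b,v)\ge-R(b)$ and $2|a_i^TS^{-1}a_j|\le R(a_i)+R(a_j)$. Hence, for every outcome,

$$R(b')\le R(b)+\sum_{v\in b}\mathbf 1_{v\in J}\,\Delta(b,v)+\sum_{v\in b}\mathbf 1_{v\in J\setminus I}\,R(b)+\mathbf 1_{i,j\in J}\bigl(R(a_i)+R(a_j)\bigr), \tag{5.1}$$

where the last term is absent if $b$ has one end.

We multiply (5.1) by $q_b$, sum over $b$, and take expectations. The first term gives $\Psi$. Let $T_1,T_2,T_3$ be the contributions of the other three terms.

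The marks are independent of the links $a_v$, so Lemma 4.3 gives $T_1=\sum_v\pi_vy_v(d_v-2)$. For $v\in U$ we have $\pi_vy_v=\theta-\delta\bar y\pi_v\le\theta$. Since $d_v\ge0$, Lemmas 4.2 and 5.1 give
$$\sum_v\pi_vy_vd_v\le2\theta t,\qquad 2\sum_v\pi_vy_v=2\theta|U|-\delta^4\bar yt\ge2\theta t-4\delta\theta t-\delta^4\bar yt .$$
The terms $2\theta t$ cancel, and
$$T_1\le4\delta\theta t+\delta^4\bar yt\le5\delta^4\bar yt\le10\delta^4\Psi .$$

By Lemma 5.1, $\Pr[v\in J\setminus I]\le2\delta^4$, so $T_2\le4\delta^4\Psi$.

The expectation of the last term of (5.1) is $\pi_i\pi_j(d_i/S_{ii}+d_j/S_{jj})$. Since every $\pi_v$ is at most $\delta^2$,
$$T_3\le\delta^2\sum_v\pi_vy_vd_v\le2\delta^2\theta t\le4\delta^5\Psi\le\delta^4\Psi .$$

Combining these bounds with (4.1), we obtain
$$\mathbb E\,\Phi(Q')\le\mathbb E\sum_bq_bR(b')\le(1+15\delta^4)(1+\delta^4)\Phi(Q)\le(1+17\delta^4)\Phi(Q).\qquad\square$$

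## 6. The Condition Number of Aggregation-Forest Preconditioners

We run rounds until fewer than about $k$ vertices survive. An accurate round is expensive, since $\beta^2$ contains the factor $\delta^{-12}$. Early rounds can afford this factor, because their loads are small. We therefore begin with a small $\delta$ and let it grow to $1/8$.

Let $0\le k\le n$ and $\tau=(k+1)/c_0$, so that $\tau<n$. Let $h$ be the smallest nonnegative integer with $2^{h+1}\tau\ge n$. Define
$$\delta_i=(i+2)^{-3},\qquad N_i=6(i+2)^{10}.$$

**Algorithm 2** (the preconditioner).

1. Set $W=V$ and $Q=A$.
2. Perform phases $i=h,h-1,\dots,0$. Phase $i$ consists of $N_i$ steps. A step does nothing if $|W|\le2^i\tau$. Otherwise it runs Algorithm 1 with $\delta=\delta_i$ and replaces $(W,Q)$ by $(W',Q')$.
3. If $|W|>\tau$, report failure. Otherwise call $W$ the *core*.
4. Let $(F_r,\beta_r)$ be the outputs of the rounds that were run. Set
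$$B=\sum_r\beta_r,\qquad T=\frac1B\sum_r\frac{F_r}{\beta_r}.$$
5. Obtain $S_*$ for the core from Lemma 3.1 with $\varepsilon=1$, or set $S_*=0$ if the core is empty. Return $M=(T+S_*)/2$.

If step 3 is passed, then at least one round was run, so $B>0$. In this section we assume that every use of Lemma 3.1 returns a correct matrix.

**Lemma 6.1.** *There is an absolute constant $c_1$ such that, with probability at least $17/20$, Algorithm 2 does not fail and $B\le10c_1(n/\tau)^{1/2}$.*

*Proof.* Condition on the run up to the start of phase $i$, and suppose that $|W|\le2^{i+1}\tau$ at that time. Let $Z=|W|$ if $|W|>2^i\tau$, and $Z=0$ otherwise. By Lemma 5.1, each step of the phase multiplies the expectation of $Z$ by at most $1-\delta_i^3/3$. At the end of the phase,
$$\mathbb EZ\le2^{i+1}\tau\,e^{-N_i\delta_i^3/3}=2^{i+1}\tau\,e^{-2(i+2)} .$$
By Markov's inequality, the phase ends with $|W|>2^i\tau$ with probability at most $2e^{-2(i+2)}$. The first phase starts with $|W|\le2^{h+1}\tau$. Hence the algorithm fails with probability at most $\sum_{i\ge0}2e^{-2(i+2)}<1/20$.

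We bound $B$ without conditioning on success. By Lemma 5.3, before every step we have
$$\mathbb E\,\Phi(Q)\le n\exp\Bigl(17\sum_{i\ge0}N_i\delta_i^4\Bigr)=n\exp\Bigl(102\sum_{i\ge0}(i+2)^{-2}\Bigr)\le e^{66}n .$$
A step of phase $i$ runs a round only if $|W|>2^i\tau$. By Lemma 5.2(c), it contributes at most
$$(i+2)^{18}\Bigl(\frac{12c_0\,\Phi(Q)}{2^i\tau}\Bigr)^{1/2}$$
to the sum of the $\beta_r$. By Jensen's inequality, the expectation of that sum is at most $c_1(n/\tau)^{1/2}$, where
$$c_1=6\,(12c_0e^{66})^{1/2}\sum_{i\ge0}(i+2)^{28}\,2^{-i/2}<\infty .$$
The sum exceeds ten times this bound with probability at most $1/10$. □

**Lemma 6.2.** *If Algorithm 2 does not fail, then $M\preceq A\preceq(8B^2+4)M$.*

*Proof.* By Lemma 5.2(c), $T\preceq B^{-1}\sum_r\beta_rA=A$. We also have $S_*\preceq A$, so $M\preceq A$.

Suppose that $u$ vanishes on the core. Then the final $Q$ satisfies $Q[u]=0$. We apply Lemma 5.2(b) to the rounds in turn, and then the Cauchy–Schwarz inequality:

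$$A[u]\le\Bigl(\sum_rF_r[u]^{1/2}\Bigr)^2\le\Bigl(\sum_r\beta_r\Bigr)\sum_r\frac{F_r[u]}{\beta_r}=B^2\,T[u]. \tag{6.1}$$

Now let $x$ be arbitrary, and let $z$ minimize $A[z]$ among the vectors that agree with $x$ on the core. Then $A[z]\le2S_*[x]$, and $x-z$ vanishes on the core. By (6.1) and $T\preceq A$,
$$\begin{aligned}
A[x]&=A[z]+A[x-z]\\
&\le A[z]+2B^2T[x]+2B^2T[z]\\
&\le2B^2T[x]+(1+2B^2)A[z]\\
&\le(4B^2+2)\bigl(T[x]+S_*[x]\bigr).\qquad\square
\end{aligned}$$

It remains to describe the graph of $M$. To *prune* a graph is to delete vertices of degree at most one for as long as possible.

**Lemma 6.3.** *If Algorithm 2 does not fail, then $M$ has a representation with at most $n+k$ links. Pruning $G_M$ leaves only core vertices, and there are at most $(k+1)/4$ of these. If $A$ has no positive offdiagonals, then no link has the form $\pm(e_i+e_j)$.*

*Proof.* Let $W$ be the core, so that $c_0|W|\le k+1$. The matrix $T$ has one link for each vertex outside $W$, and $S_*$ has at most $c_0|W|$ links. The total is $n$ if $W$ is empty. Otherwise it is at most $n-|W|+k+1\le n+k$.

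Delete the vertices outside $W$ in the order in which the rounds removed them. Every edge of $G_M$ at such a vertex $v$ comes from its own link $a_v$, or from the link of a vertex removed in an earlier round. So $v$ has degree at most one when it is deleted. The last claim holds because all the links of $M$ come from Lemma 3.1. □

With positive probability, the conclusion of Lemma 6.1 holds, and then $8B^2+4=O(n/(k+1))$. This proves the following theorem.

**Theorem 6.4.** *Let $A$ be a positive-definite SDD matrix, and let $0\le k\le n$. There is a matrix $M$ with the structure described in Lemma 6.3 such that $M\preceq A\preceq O(n/(k+1))\,M$.*

## 7. Singular Matrices and Row Sums

We now remove the assumption that $A$ is nonsingular. When $A$ has no positive offdiagonals, we also preserve its row sums, as the preconditioners of [2] do.

**Theorem 7.1.** *There is an absolute constant $C$ with the following property. For every $n$-by-$n$ SDD matrix $A$ and every integer $0\le k<n$, there is an $n$-by-$n$ SDD matrix $M$ such that*
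$$M\preceq A\preceq\frac{Cn}{k+1}\,M .$$
*The graph $G_M$, which need not be a subgraph of $G_A$, has at most $n+k$ edges, and pruning it leaves at most $k$ vertices. If $A$ has no positive offdiagonals, then $M$ has none either, $M$ has the same row sums as $A$, and $G_M$ has at most $n-1+k$ edges.*

*Proof.* If $n=1$ we take $M=A$. Suppose first that $n\ge2$ and that $A$ is irreducible.

*Case 1: $A$ is a Laplacian.* Let $A'$ be obtained by deleting the last row and column. It is a positive-definite SDD matrix with no positive offdiagonals. We have $A[x]=A'[x']$, where $x'_i=x_i-x_n$. Apply Theorem 6.4 to $A'$, obtaining $M'$, and define $M[x]=M'[x']$. The spectral bounds carry over.

A link $e_i-e_j$ of $M'$ remains $e_i-e_j$, and a link $e_i$ becomes $e_i-e_n$. Thus $M$ is a Laplacian with at most $n-1+k$ edges. The argument of Lemma 6.3 shows that pruning leaves at most the core $W$ and vertex $n$. If $W$ is empty, vertex $n$ is pruned as well. Otherwise $k\ge3$ and $|W|+1\le(k+1)/4+1\le k$.

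*Case 2: $A$ has no positive offdiagonals.* Write $A=L+E$, where $L$ is an irreducible Laplacian and $E$ is diagonal and nonnegative. Let $M_L$ be given by Case 1, and take $M=M_L+E$. Adding $E$ to both matrices preserves the spectral bounds. It does not change the graph, and it gives $M$ the row sums of $A$.

*Case 3: $A$ has a positive offdiagonal.* If $A$ is nonsingular, Theorem 6.4 applies. Otherwise let $x\ne0$ be a null vector. Every link in the standard representation is orthogonal to $x$. Since $G_A$ is connected, all the $|x_i|$ are equal, and no link has a single end. Let $P$ be the diagonal matrix of the signs of $x$. Then $PAP$ is a Laplacian. We apply Case 1 to it and conjugate the result by $P$.

Finally, suppose that $A$ is reducible. We treat each irreducible block separately, giving a block of order $n_j$ the budget $k_j=\lfloor kn_j/n\rfloor<n_j$. The budgets sum to at most $k$, and
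$$k_j+1\ge\max\{1,\,kn_j/n\}\ge\frac{(k+1)n_j}{2n}.$$
The bound therefore holds with the constant doubled. □

## 8. The Cost of Constructing and Using the Preconditioner

As in [2], we count operations on real numbers and ignore rounding errors.

**Theorem 8.1.** *If $A$ is an irreducible SDD matrix, then a randomized algorithm finds the matrix $M$ of Theorem 7.1, with probability at least $3/4$, in $(m+n)\log^{O(1)}n$ operations.*

*Proof.* A graph search determines which case of Theorem 7.1 applies and finds $P$ if it is needed. It remains to analyze one run of Algorithm 2.

We have $h=O(\log n)$, so there are $O(\log^{11}n)$ rounds, each with $1/\varepsilon=O(\log^{12}n)$. Every round applies Lemma 3.1 to the same input matrix, so approximation errors in the Schur complements do not compound. By Lemma 5.2(a), the representation of $Q$ never has more than $m+n$ links. The other steps of a round take time linear in the lengths of the representations of $Q$ and $S$. This gives the operation count; we stop any run that exceeds it.

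Compare the actual run with an ideal one, in which every incorrect output of Lemma 3.1 is replaced by a correct one. Lemma 6.1 applies to the ideal run. The two runs differ with probability at most $n^{-c}\log^{O(1)}n$, which is below $1/10$ when $n$ exceeds an absolute constant. For smaller $n$ we use exact Schur complements and the deterministic sparsifier. The probability of success is therefore at least $17/20-1/10=3/4$. □

Eliminating vertices in pruning order costs $O(n)$ and creates no fill. Factoring $M$ thus costs $O(n+k^3)$, and the factor has $O(n+k^2)$ nonzeros. The conjugate-gradients method needs $O(\sqrt{n/(k+1)})$ iterations to halve the bound on the $A$-norm of the error.

For an irreducible matrix with a bounded number of nonzeros per row, the choice $k=\Theta(n^{3/7})$ gives total work $O(n^{9/7})$ for constant accuracy. The corresponding bound in [2, Theorem 8.5] is $O(n^{7/4})$. This is not a new bound for solving SDD systems, since the solvers of [9, 11, 16] are asymptotically faster.

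## 9. A Matching Lower Bound

It is known that a sparse subgraph of a clique cannot do better than order $n/k$; see, for example, the introduction of [8]. The short separator argument below applies to any symmetric preconditioner, whatever its pattern and signs, and whether or not it is diagonally dominant.

**Theorem 9.1.** *Let $A$ be the Laplacian of a connected, unweighted, $d$-regular graph on $n\ge2$ vertices, and let $\lambda$ be its smallest positive eigenvalue. Let $M$ be a symmetric $n$-by-$n$ matrix such that $G_M$ has at most $n+k$ edges or has treewidth at most $k$. Then*
$$\kappa(A,M)\ge\frac{\lambda}{12d}\cdot\frac n{k+2}.$$

*Proof.* We may assume that $\kappa=\kappa(A,M)$ is finite and that $M\preceq A\preceq\kappa M$. Then $M$ and $A$ have the same null space, spanned by the all-ones vector $\mathbf 1$. It follows that $G_M$ is connected, since the indicator vector of every component of $G_M$ is a null vector of $M$.

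There is a set $Z$ of at most $k+2$ vertices whose deletion from $G_M$ leaves components of at most $n/2$ vertices each. If the treewidth is at most $k$, this is standard [15]. If there are at most $n+k$ edges, take a spanning tree of $G_M$. Let $Z$ consist of a centroid of the tree and one end of each of the at most $k+1$ other edges.

If $k+2>n/6$, the claim follows from $\lambda\le2d$ and $\kappa\ge1$. Otherwise, group the components into two sets $X$ and $Y$ of at most $2n/3$ vertices each. To do so, let $X$ be a component with at least $n/3$ vertices if there is one; if there is none, add components to $X$ until it has at least $n/3$ vertices. Since $|Z|\le n/6$, both sets have at least $n/6$ vertices.

Let $x=\mathbf 1_X-\mathbf 1_Y$. No edge of $G_M$ joins $X$ to $Y$, and $M\mathbf 1=0$. Hence
$$M[x]=M[\mathbf 1_X+\mathbf 1_Y]=M[\mathbf 1_Z]\le A[\mathbf 1_Z]\le d(k+2).$$
On the other hand, $(1-\mu)^2+(1+\mu)^2\ge2$ for every $\mu$, so
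$$A[x]\ge\lambda\min_\mu\|x-\mu\mathbf 1\|_2^2\ge\lambda n/3 .$$
Therefore $\kappa\ge\lambda n/(3d(k+2))$. □

The complete graph has $\lambda/d>1$. Cubic expanders have $\lambda/d$ bounded away from zero, so the lower bound also holds for matrices with four nonzeros per row. The preconditioner of Theorem 7.1 has treewidth at most $\max\{k,1\}$. We obtain the following corollary.

**Corollary 9.2.** *Let $n\ge2$ and $0\le k<n$. In the worst case over $n$-by-$n$ SDD matrices, the best condition number of a symmetric $n$-by-$n$ preconditioner with at most $n+k$ edges, in any pattern, is $\Theta(n/(k+1))$. For $k\ge1$, the same holds for preconditioners of treewidth at most $k$.*

The theorem concerns the graph of $M$ itself. It does not apply to preconditioners that are specified by a sparse approximate factor, such as those of [12, 13], whose graphs can have large treewidth.

## 10. Conclusions

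This paper settles the worst-case tradeoff between the number of edges in a preconditioner and its condition number, for SDD matrices and unrestricted patterns. With $n+k$ edges the answer is $\Theta(n/(k+1))$. The upper bound requires no restriction on degrees, signs or weights, and for irreducible matrices it is attained by a randomized nearly-linear-time construction.

The proof uses neither low-stretch spanning trees nor low-diameter decompositions. It rests on a cancellation between Foster's sum rule and the expected effect of one random-walk step.

The result has two limitations. The preconditioner is not obtained by dropping entries of $A$, so the bound does not extend to subgraph preconditioners. The constant that our proof gives is also far too large to be of practical use, and we have not implemented the algorithm. It would be useful to know whether the basic rule, moving each vertex at a rate inversely proportional to its load, performs well with much coarser Schur complements.
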